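# Optimal Node Layouts for Joint Content Replication and Delivery in Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Gitzenis, Paschos and Tassiulas derived their scaling laws for replicated content on a square grid, which they expected to be the most favorable node layout. We determine what can be gained by placing the nodes anywhere in the plane. We assume the protocol model, uncoded caching, unicast multihop delivery and a popularity law common to all users. When the $M$ files fill at most half of the total cache, we find the least required link capacity for every popularity law, up to multiplicative and additive constants. With identical nodes, the grid is order-optimal. If the cache may be divided unequally, or if half of the nodes may be silent relays, a tree of meshes is order-optimal and can beat the grid. For Zipf parameter $3/2$ and fixed average cache size, the three laws are $\Theta(\log^{3/2}M)$, $\Theta(\log^{5/4}M)$ and $\Theta(\log M)$. Last, we give an example with identical nodes and nearly full caches in which the grid is not order-optimal.

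## I. INTRODUCTION

Caching shortens the routes of a multihop wireless network, and so lowers the capacity that its links must have. Gitzenis, Paschos and Tassiulas [1] quantified this effect by optimizing replication and delivery jointly on a square grid. They regarded the grid as a performance bound. In their Section VI, they predicted that non-uniform node placement would increase the load, and left the prediction to be verified.

The question is delicate because replicated content creates traffic at many distances at once. Popular files travel a few hops and rare files cross the network. On a grid, all of this traffic shares the same links, whereas another layout could reserve a separate mesh for each distance. However, the nodes of such a mesh are themselves users, and their own requests load it.

After reviewing related work in Section II, we make the following contributions, all for uncoded unicast delivery in the protocol model:

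1) We add the node positions to the optimization, in three settings: identical nodes, freely divided cache, and silent relays (Section III).

2) For each setting, we prove a lower bound valid for every layout and popularity law (Section IV).

3) We design layouts that meet these bounds, up to multiplicative and additive constants, whenever the files fill at most half of the total cache (Section V). For identical nodes, this confirms the prediction of [1] at the level of scaling laws.

4) For Zipf popularity and fixed average cache size in the same range, the layout can improve the law of [1] only at parameter $3/2$. There, unequal caches lower it from $\log^{3/2}M$ to $\log^{5/4}M$, and relays lower it to $\log M$ (Section VI).

5) With nearly full caches, the prediction fails even for identical nodes (Section VI-B).

Section VII concludes, and the proofs are in the Appendices.

### A. Asymptotic Notation

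We write $f\lesssim g$ or $f=O(g)$ if $f\le cg$ for a constant $c$, and $f\asymp g$ or $f=\Theta(g)$ if also $g\lesssim f$. Constants depend only on the guard parameter $\Delta$ of (1). In the Zipf results, they may also depend on the Zipf parameter and the cache size.

## II. PROBLEM BACKGROUND & RELATED WORK

Consider the toroidal grid of $N$ nodes with non-interfering links, and let file $m$, of popularity $p_m$, be stored at the node set $\mathcal W_m$. The proof of [1, Lemma 3] shows that the average link load is at least
$$\frac{\sqrt2}{6}\sum_m p_m\Big(\sqrt{N/|\mathcal W_m|}-1\Big).$$
This bound depends only on the numbers of replicas, so unequal caches do not change the laws on the grid.

Later studies treat uniformly random nodes [3] and physical layer cooperation [4], [5]. Clustered layouts have been analyzed for traffic without caches [6]. Gupta and Kumar [2] bound the transport capacity of an arbitrary layout by packing disjoint discs, an argument that we use. Their bound is in bit-meters, and does not by itself limit a network whose users may be arbitrarily close to the replicas. We know of no earlier determination of the best layout for the problem of [1].

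Our lower bounds reweight the plane conformally. This idea comes from spectral geometry, in particular from Korevaar [7], Kelner, Lee, Price and Teng [8], and Lee [9]. Lemma 4 is an elementary version of their spreading results for one scale. Applied to each popularity range separately, such a result gives only $\Omega(\sqrt{\log M})$ at Zipf parameter $3/2$. The single weight of [9] covers all scales, but loses logarithmic factors. These factors are what we must determine, and the new arguments concern the interaction between scales.

Our layout is a variant of Leighton's tree of meshes [10], with widths fitted to the traffic as in a fat-tree [11]. The routes use random waypoints, following Valiant and Brebner [12]. Rounding the replication densities to powers of $4$ is taken from [1].

## III. BASIC DEFINITIONS AND THE LAYOUT PROBLEMS

### A. Wireless Network Model

A *layout* $\mathcal N$ is a set of $N$ points in the plane. Any ordered pair $e=(u,v)$ of distinct nodes is a link, of length $|e|=|u-v|$. Fix $\Delta>0$. As in the protocol model of [2], a set $\mathcal F$ of links is *feasible* if no two of them share a node and
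$$|u'-v|\ge(1+\Delta)|u-v|\quad\text{for all distinct }(u,v),(u',v')\in\mathcal F.\tag{1}$$

Link capacity $C$ *supports* the traffic $[f_e]$ if there is a random feasible set $\mathcal F$ with $f_e\le C\Pr[e\in\mathcal F]$ for all $e$. The links used by our designs split into $O(1)$ feasible sets. Hence, like the grid of [1], the designs need only a constant frequency reuse factor.

### B. Files, Caching and Data Delivery

There are $M$ unit-sized files, with popularities $p_1\ge\dots\ge p_M>0$. We require only $\sum_mp_m\le1$, so that the results apply to initial segments of a library, too. File $m$ is stored whole at a nonempty set $\mathcal W_m\subseteq\mathcal N$.

Each node of a set $\mathcal U\subseteq\mathcal N$ of *users* must receive a flow of rate $p_m$ from $\mathcal W_m$, for every $m$. Flows may be split over replicas and paths, and $f_e$ is their sum on link $e$.

### C. Joint Layout, Replication and Routing

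Each problem below asks for the infimum of $C$ over layouts, cache contents and routes.

**PROBLEM 1 [IDENTICAL NODES (IN)]:** *All nodes are users, and each stores at most $K$ files.*

**PROBLEM 2 [TOTAL CACHE (TC)]:** *All nodes are users, and $\sum_m|\mathcal W_m|\le KN$.*

**PROBLEM 3 [SILENT RELAYS (SR)]:** *The designer selects at least $N/2$ nodes as users, and each node stores at most $K$ files.*

The answers are expressed through three quantities:
$$A\triangleq\Big(\sum_mp_m^{2/3}\Big)^{3/2},\qquad B\triangleq\Big[\sum_mp_m\sqrt m\,\Big(\sum_{i\le m}p_i^{2/3}\Big)^{3/2}\Big]^{1/2},\qquad G\triangleq\sum_mp_m\sqrt m.\tag{2}$$

**THEOREM 1 [OPTIMAL LAYOUTS]:** *Let $K\ge1$ be an integer and $M\le KN/2$. For every popularity law,*
$$1+C^{\rm IN\star}\asymp1+\frac A{\sqrt K},\qquad 1+C^{\rm TC\star}\asymp1+\frac B{\sqrt K},\qquad 1+C^{\rm SR\star}\asymp1+\frac G{\sqrt K}.$$

The first expression is the law of the grid. Theorems 5–7 give the lower bounds, and Theorem 11 the upper bounds.

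## IV. LOWER BOUNDS FOR ARBITRARY LAYOUTS

### A. Popularity Classes

Let $L\triangleq\lfloor\log_4M\rfloor$ and $a_k\triangleq8^kp_{4^k}$ for $0\le k\le L$. For a set $I$ of indices, put
$$G_I\triangleq\sum_{k\in I}a_k,\qquad A_I\triangleq\Big(\sum_{k\in I}a_k^{2/3}\Big)^{3/2},\qquad \alpha_k\triangleq A_{\{0,\dots,k\}}.$$
As $p_m$ is non-increasing and at most $1/m$,
$$a_k\le2^k,\qquad a_{k+1}\le8a_k,\qquad G_I\le A_I\lesssim2^{\max I}.\tag{3}$$
Grouping the terms of (2) between powers of $4$ gives
$$A\asymp\alpha_L,\qquad B^2\asymp\sum_ka_k\alpha_k,\qquad G\asymp\sum_ka_k.\tag{4}$$
For the lower bound on $B^2$, it suffices to keep the terms with $4^k/2<m\le4^k$. It follows that $G\lesssim B\lesssim A$. We also use Hölder's inequality in the form
$$\sum_{k\in I}\frac{a_k}{\sqrt{y_k}}\ge A_I\Big(\sum_{k\in I}y_k\Big)^{-1/2},\qquad y_k>0.\tag{5}$$

Class $k$ is the set $\mathcal M_k\triangleq\{m:4^{k-1}<m\le4^k\}$. It has at least $\frac344^k$ files, and any half of them has total popularity at least $\frac382^{-k}a_k$.

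### B. Test Metrics

Take $q$ discs with centers $z_i$, radii $r_i>0$ and weights $t_i>0$, and define
$$\sigma_i(x)\triangleq r_i+|x-z_i|,\qquad \omega_i\triangleq\frac{t_ir_i^2}{\sigma_i^3},\qquad \omega\triangleq\max_i\omega_i,\qquad V\triangleq\sum_it_i^2.\tag{6}$$
Let $d_i(x,y)$ be the infimum of the integral of $\omega_i$ along curves from $x$ to $y$. The *test metric* is $d\triangleq\max_id_i$. The symbol $\operatorname{dist}$ always denotes Euclidean distance.

Let $\Lambda$ be the maximum of $\sum_{e\in\mathcal F}d(e)$ over the feasible sets. In this Section, $C>0$ is any capacity that supports the delivery. Then
$$\sum_mp_m\sum_{u\in\mathcal U}d(u,\mathcal W_m)\le\sum_ef_ed(e)\le C\Lambda.\tag{7}$$
For a function $g\ge0$ and a node set $X$, let
$$S(g)\triangleq\int_{\mathbb R^2}\frac\omega g,\qquad D_X(g)\triangleq\sum_{u\in X}\omega(u)g(u),\qquad D\triangleq D_{\mathcal N}.$$

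**LEMMA 2 [TRANSPORT]:** *For every test metric:*

1) *$\sum_{e\in\mathcal F}d(e)^2\lesssim V$ for every feasible $\mathcal F$.*
2) *$\Lambda\lesssim S(g)+\sqrt{S(g)D(g)}$ for every $1$-Lipschitz $g\ge0$.*
3) *If $\mathcal U=\mathcal N$ and $0\le g_m\le\min\{\operatorname{dist}(\cdot,\mathcal W_m),\sigma_1,\dots,\sigma_q\}$, then $\sum_mp_mD(g_m)\lesssim C\Lambda$.*

**LEMMA 3 [FEW REPLICAS]:** *If $W$ is finite and $g=\operatorname{dist}(\cdot,W\cup\{z_1,\dots,z_q\})$, then $S(g)\lesssim\sqrt{(|W|+q)V}$.*

**LEMMA 4 [SPREADING]:** *There is a constant $c_0>0$ with the following property. If $|\mathcal U|\ge N/2$ and $1\le v\le N/300$, then some test metric with $O(v)$ discs of unit weight satisfies $d(u,W)\ge c_0$ for at least half of the users, for every set $W$ of at most $v$ nodes.*

Lemmas 2 and 3 express the tension described in Section I. A layout with large transport capacity $\Lambda$ must have many nodes far from any small set of replicas.

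### C. The Three Bounds

**THEOREM 5 [SR BOUND]:** *If $|\mathcal U|\ge N/2$ and $\sum_m|\mathcal W_m|\le KN$, with $K>0$ real, then $1+C\gtrsim G/\sqrt K$.*

**THEOREM 6 [TC BOUND]:** *If $\mathcal U=\mathcal N$ and $\sum_m|\mathcal W_m|\le KN$, with $K>0$ real, then $1+C\gtrsim B/\sqrt K$.*

**THEOREM 7 [IN BOUND]:** *If $\mathcal U=\mathcal N$ and each node stores at most $K$ files, then $1+C\gtrsim A/\sqrt K$.*

None of these bounds requires $M\le KN/2$. The results of this Section are proved in Appendix A.

## V. LAYOUT AND REPLICATION DESIGN

### A. Replication on a Tree

We first place the files on the leaves of a complete quaternary tree of height $\nu$. Here we use the classes $\mathcal M'_k\triangleq\{m\le M:4^k\le m<4^{k+1}\}$. Each has at most $3\cdot4^k$ files, of popularity at most $8^{-k}a_k$.

Given a cache budget $\kappa>0$ and a positive probability vector $[\theta_k]$, let
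$$\beta_k\triangleq\kappa\Big(2^{-k/2}+\sum_i2^{-|k-i|/2}\theta_i\Big),\qquad n_k\triangleq\frac{4^k}{\beta_k}.$$
Then $\beta_k\ge\kappa\theta_k$, $\sum_k\beta_k\le10\kappa$ and $n_{k+1}\ge2n_k$. Let $\ell_k$ be the least $\ell\ge0$ with $4^\ell\ge n_k$, truncated at $\nu$.

Each file of $\mathcal M'_k$ is stored once in every subtree of height $\ell_k$. It is delivered to the leaves of that subtree through the subtree's root. Define
$$\Phi_j\triangleq\sum_{k:\,n_k>4^j}2^{-k}a_k,\qquad E\triangleq\sum_k2^{-k/2}a_k.$$
Note that $\Phi_j$ is non-increasing, $\Phi_0\le4/3$ and $E\lesssim G$.

**LEMMA 8 [TREE PLACEMENT]:** *The files can be placed as above with at most $M+30\kappa4^\nu$ replicas in total, and at most $\lceil M4^{-\nu}+30\kappa\rceil$ per leaf. If each leaf requests each file $m$ at rate $O(p_m)$, the edge above a vertex of height $j$ carries $O(4^j\Phi_j+E/\kappa)$.*

**LEMMA 9 [SQUARE LATTICE]:** *On a $w\times w$ lattice of users, with $w$ a power of $2$, and for any $\kappa>0$, link loads $O(\alpha_L/\sqrt\kappa+E/\kappa)$ are achievable. This takes at most $M+30\kappa w^2$ replicas, and at most $\lceil M/w^2+30\kappa\rceil$ per node.*

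### B. The Tree of Meshes

A *block* of level $j$ is a square of side $5^{j+1}$, divided into $5\times5$ equal squares. For $j\ge1$, the squares at positions $(2,2)$, $(2,4)$, $(4,2)$ and $(4,4)$ are blocks of level $j-1$. The other $21$ squares are the block's *tiles*. At level $0$, all $25$ squares are tiles. The central tile is the *hub*.

Starting from one block of level $\nu$, the blocks form a quaternary tree. Each tile of level $j$ is divided into $w_j\times w_j$ equal cells, with a node at the center of each. Two nodes are linked if their cells share a boundary segment. A cell of level $0$ may contain $O(1)$ additional nodes, linked to its center.

**LEMMA 10 [TREE OF MESHES]:** *There is a constant $w_*$ such that, if all $w_j\ge w_*$ and $2^{-7}\le w_{j+1}/w_j\le4$, then:*

1) *The links split into $O(1)$ feasible sets.*
2) *Any two tiles of a level-$j$ block or of its parent can be joined by randomized routes within the tiles of these two blocks. A unit of traffic with uniform source and uniform destination then loads each link by $O(1/w_j)$.*

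We fit the widths to the traffic of Lemma 8. If the tile nodes are users, every tile also receives its own replicas of the popular files. The cache spent on these replicas accounts for the difference between $G$ and $B$.

**THEOREM 11 [ACHIEVABILITY]:**

1) *Let $K\ge1$ be an integer and $M\le KN/2$. Problem 1 has a solution with $C\lesssim1+A/\sqrt K$, whose layout is the square lattice if $N$ is a power of $4$. Problem 3 has a solution with $C\lesssim1+G/\sqrt K$, whose relays store nothing.*
2) *There is a constant $c_2$ such that, for every $\kappa>0$, some layout of $N$ nodes, all of them users, achieves $C\lesssim1+B/\sqrt\kappa+E/\kappa$ with at most $M+c_2\kappa N$ replicas.*

Taking $\kappa=K/(2c_2)$ in part 2) and using $E\lesssim B$ completes Theorem 1. The results of this Section are proved in Appendix B.

## VI. ASYMPTOTIC LAWS FOR ZIPF POPULARITY

### A. Caches at Most Half Full

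Let $p_m=m^{-\tau}/H_\tau(M)$, where $H_\tau(M)\triangleq\sum_{m\le M}m^{-\tau}$. Then $a_k=4^{k(3/2-\tau)}/H_\tau(M)$. For $\tau\ne3/2$, this sequence is geometric, so $A$, $B$ and $G$ all have the order of its largest term. For $\tau=3/2$, we have $a_k\asymp1$ and $\alpha_k\asymp(k+1)^{3/2}$. Substituting into (4) gives the following.

**COROLLARY 12 [ZIPF LAWS]:** *For fixed $K$ and $\tau\ge0$, and $M\to\infty$ with $M\le KN/2$, the order of $1+C^\star$ is given by Table I.*

TABLE I. THE LAWS OF THE BEST LAYOUT.

| | $\tau<1$ | $\tau=1$ | $1<\tau<\frac32$ | $\tau=\frac32$ | $\tau>\frac32$ |
|---|---|---|---|---|---|
| IN (as on the grid) | $\sqrt M$ | $\sqrt M/\log M$ | $M^{3/2-\tau}$ | $\log^{3/2}M$ | $1$ |
| TC | $\sqrt M$ | $\sqrt M/\log M$ | $M^{3/2-\tau}$ | $\log^{5/4}M$ | $1$ |
| SR | $\sqrt M$ | $\sqrt M/\log M$ | $M^{3/2-\tau}$ | $\log M$ | $1$ |

### B. Nearly Full Caches

When $M\sim KN$, most cache slots hold the only copy of a rare file. The designer chooses where the few spare slots lie, so identical nodes can imitate unequal caches.

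**THEOREM 13 [IDENTICAL NODES THAT BEAT THE GRID]:** *Let $\tau=3/2$, let $K$ be a sufficiently large fixed integer, and let $M=KN-\lceil N/\log^{5/2}N\rceil$. Then $C^{\rm IN\star}=\Theta(\log^{5/2}N)$ as $N\to\infty$, whereas the grid of [1] requires $\Omega(\log^{11/4}N)$.*

The proof is in Appendix C.

### C. Discussion on Asymptotic Laws

Zipf parameter $3/2$ is extremal for the ratios $A/B$ and $A/G$. For any popularity law, let $J$ be the set of $k$ with $\alpha_k^{2/3}\ge\frac12\alpha_L^{2/3}$. Then $A_J\gtrsim A$, and (5) with $y_k=1$ gives $G_J\gtrsim A/\sqrt{L+1}$. Since $B^2\gtrsim AG_J$,
$$A/B\lesssim(L+1)^{1/4},\qquad A/G\lesssim(L+1)^{1/2}.$$
Thus, within Theorem 1, no popularity law gains more from the layout than the one in Table I.

The second inequality is, up to a constant, Arikan's guessing inequality [13] of order $1/2$. Indeed, $A$ is an exponential of the Rényi entropy of order $2/3$, and $G$ is a moment of the number of guesses needed to identify a request. The gap between the two is what relays gain.

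## VII. CONCLUSIONS & FUTURE WORK

We determined the order of the link capacity needed by the best layout in the plane, for any popularity law, when the files fill at most half of the cache. The grid is optimal for identical nodes. It can lose an unbounded factor if the caches are unequal, if some nodes are silent, or if the caches are nearly full.

Our layouts use links of very different lengths, so they presuppose power control. We have not determined the best layout for identical nodes throughout the range $M\sim KN$. Coded delivery and physical layer cooperation are outside our lower bounds.

## APPENDIX A

**Proof of Lemma 2:** Let $h_i(x,s)\triangleq\omega_i(x)\min\{s,\sigma_i(x)\}$. We first show that, for $s=|x-y|$,
$$h_i(x,s)\lesssim d_i(x,y)\lesssim h_i(x,s)+h_i(y,s).\tag{8}$$
Within distance $\sigma_i(x)/2$ of $x$, we have $\omega_i\asymp\omega_i(x)$. This gives the lower bound. It also gives the upper bound, along the segment, if $s\le\sigma_i(x)/2$ or $s\le\sigma_i(y)/2$. Otherwise, go from $x$ radially away from $z_i$, follow a large circle, and return radially to $y$. As the circle grows, the cost tends to $\frac12[\omega_i(x)\sigma_i(x)+\omega_i(y)\sigma_i(y)]$, which proves (8).

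For distinct links $e=(u,v)$ and $e'=(u',v')$ of a feasible set, (1) and the triangle inequality show that $|u-u'|$ and $|v-v'|$ are both at least $\Delta(|e|+|e'|)/2$. Hence, the open discs of radius $\Delta|e|/2$ around all the endpoints cover each point at most twice.

For an endpoint $y$ of $e\in\mathcal F$, choose $i$ to maximize $h_i(y,|e|)$, and call the maximum $h_y$. Let $s=\min\{|e|,\sigma_i(y)\}$, and let $O_y$ be the open disc of radius $s\min\{\Delta,1\}/2$ around $y$. By (8), $d(e)\lesssim h_u+h_v$.

1) On $O_y$, we have $\omega\gtrsim\omega_i(y)$, so $h_y^2\lesssim\int_{O_y}\omega^2$. Sum over $y$, and use $\int\omega^2\le\sum_i\int\omega_i^2\lesssim V$.

2) Let $\mu_y=\int_{O_y}\omega/g$. Since $g\le g(y)+s$ on $O_y$, we have $\mu_y\gtrsim\omega_i(y)s^2/(g(y)+s)$. Therefore $h_y^2\lesssim\mu_y[\omega(y)g(y)+h_y]$, and
$$h_y\lesssim\mu_y+\sqrt{\mu_y\,\omega(y)g(y)}.$$
The endpoints are distinct nodes, and $\sum_y\mu_y\le2S(g)$. The Cauchy–Schwarz inequality gives the claim.

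3) By (8), $d(u,\mathcal W_m)\gtrsim\omega(u)g_m(u)$. Apply (7). ∎

**Proof of Lemma 3:** Let $Y=W\cup\{z_1,\dots,z_q\}$. Use polar coordinates $(s,\varphi)$ in the Voronoi cell of each $y\in Y$, where $g=s$. Then
$$S(g)=\sum_{y\in Y}\int_0^{2\pi}\!\!\int_0^{R}\omega\,ds\,d\varphi,$$
where $R=R(y,\varphi)\le\infty$ is the length of the ray inside the cell.

Fix a ray, and let $s_i=\sigma_i(y)$. Along the ray, $\sigma_i\ge s$, because $z_i\in Y$. Also $|\sigma_i-s_i|\le s$. Hence $(s_i+s)/3\le\sigma_i\le s_i+s$.

If $s_i\ge R$, then $\omega_i$ varies by a bounded factor along the ray. The maximum $\omega'$ of these $\omega_i$ thus satisfies
$$\int_0^R\omega'\,ds\lesssim\Big(\int_0^R\omega^2s\,ds\Big)^{1/2}.$$
If $s_i<R$, then
$$\int_0^R\omega_i\,ds\lesssim\frac{t_ir_i^2}{s_i^2}\lesssim\int_0^R\frac{\omega_i}{\sigma_i}\,s\,ds.$$
Integrating over all rays and applying Cauchy–Schwarz,
$$S(g)\lesssim\Big(|Y|\int\omega^2\Big)^{1/2}+\sum_i\int\frac{\omega_i}{\sigma_i}\lesssim\sqrt{|Y|V}+\sum_it_i.$$
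Last, $\sum_it_i\le\sqrt{qV}$. ∎

**Proof of Lemma 4:** Let $n=\lfloor|\mathcal U|/(72v)\rfloor\ge2$. While at least $n$ users remain, select a smallest closed disc containing at least $n$ of them, and remove those that it contains. This yields at most $|\mathcal U|/n\lesssim v$ discs.

A disc of radius $2r_i$ is covered by $36$ discs of radius $r_i/2$. By minimality, at most $36n$ of the users present at step $i$ lie within distance $2r_i$ of $z_i$.

Consider the users within $d$-distance less than $c_0$ of a given point. If none was removed, there are fewer than $n$. Otherwise, let $u_0$ be one removed first, at step $i$. By (8), $d_i(u_0,u)\gtrsim1$ whenever $|u-z_i|>2r_i$. So, for small $c_0$, all these users lie within $2r_i$ of $z_i$, and there are at most $36n$ of them. A set $W$ is therefore close to at most $36nv\le|\mathcal U|/2$ users. ∎

The next two proofs share some notation. Let $K_kN\triangleq\sum_{m\in\mathcal M_k}|\mathcal W_m|$, so that $\sum_kK_k\le K$, and let $v_k\triangleq3K_kN/4^k\ge1$. By Markov's inequality, at least half of the files of $\mathcal M_k$ have at most $v_k$ replicas. Call these files *typical*. Call class $k$ *dense* if $v_k>N/300$; in that case $4^k\lesssim K_k$.

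**Proof of Theorem 5:** By (3), the dense classes contribute $O(\sqrt K)$ to $\sum_ka_k$. Let $f^k_e$ be the traffic of class $k$ on link $e$, and let $\phi_kN=\sum_ef_e^k$. A feasible set has fewer than $N$ links, so $\sum_k\phi_k\le C$.

For a class that is not dense, use the metric of Lemma 4 with $v=v_k$. Its typical files and Lemma 2.1 give
$$N2^{-k}a_k\lesssim\sum_ef_e^kd(e)\le\sqrt{\phi_kN}\Big(\sum_ef_ed(e)^2\Big)^{1/2}\lesssim\sqrt{\phi_kNCv_k}.$$
Thus $a_k\lesssim\sqrt{C\phi_kK_k}$. By Cauchy–Schwarz, these terms sum to $O(C\sqrt K)$. ∎

**Proof of Theorem 6:** Let $I$ and $J$ be index sets with $\max I\le k_0\le\min J$, and let $\bar K=\sum_{k\in I\cup J}K_k$. We claim that
$$A_IG_J\lesssim(1+C)^2\bar K.\tag{9}$$
If the dense classes of $J$ form a nonempty set $J'$, then (3) gives $A_IG_{J'}\lesssim4^{\max J'}\lesssim\bar K$. We may therefore assume that $J$ is nonempty and has no dense class.

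*The classes of $J$ force a large $\Lambda$.* For each $k\in J$, take the discs of Lemma 4 for $v=v_k$, with weight $2^ka_k/K_k$. Use all these discs in one test metric. Let $\Xi=\sum_{k\in J}a_k^2/K_k$; by Cauchy–Schwarz, $\Xi\ge G_J^2/\bar K$. Counting the discs, and applying (7) to the typical files,
$$q\lesssim\bar KN4^{-k_0},\qquad V\lesssim N\Xi,\qquad C\Lambda\gtrsim N\Xi.\tag{10}$$

*A large $\Lambda$ makes the classes of $I$ costly.* Let $g_m=\operatorname{dist}(\cdot,\mathcal W_m\cup\{z_1,\dots,z_q\})$. For $j\in I$, put $y_j=K_j+4^{j-k_0}\bar K$, so that $\sum_jy_j\lesssim\bar K$. By Lemma 3 and (10), every typical $m\in\mathcal M_j$ has
$$S(g_m)\lesssim\Gamma_j\triangleq N2^{-j}\sqrt{y_j\Xi}.$$
By Lemma 2.2, we can split $I$ into sets $I'$ and $I''$ as follows. For $j\in I'$, all typical files satisfy $D(g_m)\gtrsim\Lambda^2/\Gamma_j$. For $j\in I''$, we have $\Lambda\lesssim\Gamma_j$.

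For $I'$, Lemma 2.3 and (5) give
$$C\Lambda\gtrsim\frac{\Lambda^2}{N\sqrt\Xi}\sum_{j\in I'}\frac{a_j}{\sqrt{y_j}}\gtrsim\frac{\Lambda^2A_{I'}}{N\sqrt{\Xi\bar K}}.$$
With (10), this yields $C^2\gtrsim A_{I'}\sqrt{\Xi/\bar K}\ge A_{I'}G_J/\bar K$.

For $j\in I''$, (10) gives $2^j\lesssim C\sqrt{\bar K/\Xi}\le C\bar K/G_J$. By (3), $A_{I''}G_J\lesssim C\bar K$. Since $A_I\lesssim A_{I'}+A_{I''}$, (9) follows.

*Summation.* Let $F_k=\sum_{j\le k}a_j^{2/3}$. By (3), $F_{k+1}\le5F_k$. Hence, the sets
$$J_s=\{k:5^sF_0\le F_k<5^{s+1}F_0\}$$
are consecutive nonempty intervals, up to the one containing $L$. Let $I_s=J_{s-1}\cup\{\min J_s\}$, with $J_{-1}=\emptyset$. Then $A_{I_s}^{2/3}\ge\frac455^sF_0$, so $A_{I_s}\gtrsim\alpha_k$ for all $k\in J_s$.

Each class belongs to at most two of the sets $I_s\cup J_s$. Summing (9) over $s$ gives $\sum_ka_k\alpha_k\lesssim(1+C)^2K$, and (4) completes the proof. ∎

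Theorem 7 needs one more estimate.

**LEMMA 14 [NODE COUNTING]:** *Let $\omega(x)=(1+|x|)^{-3}$. Let $X$ be a set of at least $n\ge1$ nodes, and let $\rho(x)$ be the distance from $x$ to its $n$-th nearest point of $X$, truncated at $1$. If $g$ is $1$-Lipschitz, positive almost everywhere and at most $1$, then*
$$S(\rho)\lesssim S(g)+\sqrt{S(g)D_X(g)/n}.$$

*Proof:* Let $\mu$ be the measure with density $\omega/g$, and let $y\ge2$. If $g(x)/\rho(x)>y$, then at least $n$ points $u\in X$ satisfy $|u-x|\le g(x)/y$. For each of them, $g(x)\asymp g(u)$, $\omega(x)\asymp\omega(u)$ and $|u-x|\le2g(u)/y$. Counting the pairs $(x,u)$,
$$n\,\mu\{g/\rho>y\}\lesssim\sum_{u\in X}\frac{\omega(u)g(u)}{y^2}=\frac{D_X(g)}{y^2}.$$
The total mass of $\mu$ is $S(g)$. Therefore
$$S(\rho)=\int_0^\infty\mu\{g/\rho>y\}\,dy\lesssim S(g)+\int_0^\infty\min\Big\{S(g),\frac{D_X(g)}{ny^2}\Big\}dy,$$
and the last integral equals $2\sqrt{S(g)D_X(g)/n}$. ∎

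**Proof of Theorem 7:** Let $k_*$ be the least integer with $4^{k_*}\ge100K$. By (3), the classes up to $k_*$ contribute $O(\sqrt K)$ to $A$. It suffices, then, to show that the numbers
$$b_l\triangleq\Big(\frac{a_{l+k_*}}{C\sqrt K}\Big)^{2/3},\qquad1\le l\le L-k_*,$$
have a bounded sum.

*Step 1: a densest disc.* Fix $\nu$ with $1\le\nu\le L-k_*$. As $M\le KN$, we have $4^\nu\le N$. Take a smallest closed disc containing at least $4^\nu$ nodes. Condition (1) is invariant under translation and scaling, so we may assume that it is the unit disc. Use this disc alone, with unit weight, as the test metric.

For $0\le j\le\nu$, let $\rho_j$ be the distance to the $4^j$-th nearest node, truncated at $1$. Put $S_j=S(\rho_j)$ and $U_j=2^jS_j$, which are finite. By minimality, $\rho_\nu\equiv1$, so $U_\nu\asymp2^\nu$.

Let $g_m=\min\{1,\operatorname{dist}(\cdot,\mathcal W_m)\}$. Since $D(\rho_0)=0$, Lemma 2 gives
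$$\sum_mp_mD(g_m)\lesssim C\Lambda\lesssim CU_0.\tag{11}$$

For a node $u$, the integral of $\omega/\rho_j$ over the open disc of radius $\rho_j(u)/3$ around $u$ is of order $\omega(u)\rho_j(u)$. Every point $x$ of that disc has $|x-u|<\rho_j(x)$. Each $x$ thus lies in fewer than $4^j$ such discs, and
$$D(\rho_j)\lesssim4^jS_j.\tag{12}$$
Lemma 14, with $X=\mathcal N$, $n=4^i$ and $g=\rho_j$, now shows that $U_i\lesssim U_j$ for $i\le j$.

Partition $\{0,\dots,\nu\}$ into the consecutive intervals
$$I_t=\Big\{j:2^tU_0\le\max_{i\le j}U_i<2^{t+1}U_0\Big\},\qquad0\le t\le T,$$
where $\nu\in I_T$. On $I_t$, we have $U_j\asymp2^tU_0$.

*Step 2: one interval.* Let $I_t=\{i,\dots,j\}$ and $U=2^tU_0$. For $l\in I_t$, define
$$y_l=4^{l-j}+\frac1{K4^jS_j}\sum_{m\in\mathcal M_{l+k_*}}D_{\mathcal W_m}(\rho_j).$$
Each node stores at most $K$ files, so (12) gives $\sum_ly_l\lesssim1$.

By Markov's inequality, at least half of the files of $\mathcal M_{l+k_*}$ have $D_{\mathcal W_m}(\rho_j)\lesssim4^{j-l}y_lS_j$. For these files, Lemma 14 with $X=\mathcal W_m$, $n=1$ and $g=\rho_j$ yields
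$$S(g_m)\lesssim2^{j-l}\sqrt{y_l}\,S_j\asymp2^{-l}\sqrt{y_l}\,U\lesssim2^{i-l}S_i.$$
On the other hand, Lemma 14 with $X=\mathcal N$, $n=4^i$ and $g=g_m$ yields
$$S_i\lesssim S(g_m)+2^{-i}\sqrt{S(g_m)D(g_m)}.$$
If $l\ge i+c_3$, for a large integer constant $c_3$, the first term on the right is absorbed by the left side. Then $D(g_m)\gtrsim U^2/S(g_m)\gtrsim2^lU/\sqrt{y_l}$. Substituting into (11),
$$CU_0\gtrsim\frac U{\sqrt K}\sum_{l=i+c_3}^j\frac{a_{l+k_*}}{\sqrt{y_l}}.$$
With $\eta\triangleq2^{-2/3}$ and a constant $c_4$, (5) turns this into
$$\sum_{l=i+c_3}^jb_l\le c_4\eta^t.\tag{13}$$

*Step 3: the last class.* As in Lemma 4, at most $36\cdot4^\nu$ nodes lie within distance $2$ of the origin. By the choice of $k_*$, they store at most half of the files of $\mathcal M_{\nu+k_*}$. Every other file of this class has $g_m=1$ on the unit disc, so $D(g_m)\gtrsim4^\nu$. By (11),
$$\frac{2^\nu a_{\nu+k_*}}{\sqrt K}\lesssim CU_0\lesssim C2^{\nu-T}.$$
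After enlarging $c_4$, this reads
$$b_\nu\le c_4\eta^T.\tag{14}$$

*Step 4: combining all values of $\nu$.* The disc and the intervals depend on $\nu$, but the numbers $b_l$ do not. Call $T$ *admissible* for $\nu$ if $\{1,\dots,\nu\}$ splits into consecutive, possibly empty, intervals $I_0,\dots,I_T$ with the following property: on each $I_t$, the $b_l$ other than the first $c_3$ sum to at most $c_4\eta^t$.

Let $T(\nu)$ be the least admissible value. By (13), it exists, and by (14), $b_\nu\le c_4\eta^{T(\nu)}$.

Suppose that $P_t=\{\nu:T(\nu)=t\}$ is nonempty, and take a partition $I_0,\dots,I_t$ as above for its largest element. Restricting this partition shows that every $\nu\in I_0\cup\dots\cup I_{t-1}$ has $T(\nu)<t$. Hence $P_t\subseteq I_t$. Each of the first $c_3$ elements of $I_t$ that lies in $P_t$ contributes at most $c_4\eta^t$, so
$$\sum_{l\in P_t}b_l\le(c_3+1)c_4\eta^t.$$
Summing over $t$ completes the proof. ∎

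## APPENDIX B

**Proof of Lemma 8:** Label the leaves by $(x_1,\dots,x_\nu)\in\{0,1,2,3\}^\nu$, so that fixing $x_{j+1},\dots,x_\nu$ gives a subtree of height $j$. Identify each leaf with the point $\sum_ix_i4^{-i}$ of the circle $\mathbb R/\mathbb Z$.

Give each file of $\mathcal M'_k$ a half-open arc of length $4^{-\ell_k}$. Lay the arcs end to end, starting at $0$, in the order of the files. Store each file at the leaves of its arc.

The lengths are non-increasing powers of $4$, so an arc of class $k$ fixes exactly the digits $x_1,\dots,x_{\ell_k}$. It thus has one leaf in each subtree of height $\ell_k$. The total length is at most $M4^{-\nu}+3\sum_k\beta_k$, which gives both storage bounds.

Only the classes with $\ell_k>j$ use an edge above height $j$. These satisfy $n_k>4^j$ and $4^{\ell_k}\le4n_k$. The downward traffic of such a class is $O(4^j2^{-k}a_k)$.

Along the files of the class, the digits $x_{j+1},\dots,x_{\ell_k}$ cycle through all $4^{\ell_k-j}$ values. So the subtree holds at most $1+3\cdot4^{k+j-\ell_k}$ of these files. Each of them is sent upward at rate $O(4^{\ell_k}8^{-k}a_k)$. The upward traffic is therefore $O(2^{-k}a_k/\beta_k+4^j2^{-k}a_k)$. Sum over $k$, using $\beta_k\ge\kappa2^{-k/2}$. ∎

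**Proof of Lemma 9:** Apply Lemma 8 to the tree of dyadic subsquares, with $\theta_k$ proportional to $a_k^{2/3}$. Replace each vertex of a tree route by an independent uniform node of its square. Join consecutive nodes by a path along a row and then a column.

A unit of traffic above height $j$ puts $O(2^{-j})$ on each link of the parent square, and nothing elsewhere. The load of any link is thus at most a constant times
$$\sum_j\Big(2^j\Phi_j+\frac{2^{-j}E}\kappa\Big)\lesssim\sum_k\frac{a_k}{\sqrt{\beta_k}}+\frac E\kappa\le\frac{\alpha_L}{\sqrt\kappa}+\frac E\kappa.\qquad∎$$

**Proof of Lemma 10:** 1) Cells of consecutive levels have comparable sides. Hence, degrees are bounded, and a link at a cell of level $j$ has length $O(5^j/w_j)$.

A tile of level $j$ is at distance at least $5^{j-1}$ from all tiles of levels other than $j-1$, $j$ and $j+1$. So, for large $w_*$, only $O(1)$ nodes lie within $(1+\Delta)|e|$ of the endpoints of a link $e$. Each link then conflicts with $O(1)$ links that are no longer than itself. Greedy coloring in order of increasing length uses $O(1)$ colors.

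2) Join the two tiles by a chain of $O(1)$ adjacent tiles, and pick an independent uniform waypoint in each intermediate tile. Adjacent tiles share a segment of at least one fifth of the side of either. Pick an independent uniform point on this segment.

From the current node, move parallel to the segment and then perpendicularly to it, so as to cross at the chosen point. Reach the next node symmetrically. In a tile of width $w$, a given parallel line is used with probability at most $1/w$. A given perpendicular line or crossing link is used with probability at most $5/w$. ∎

**Proof of Theorem 11:** For bounded $N$, store each file once and activate one link at a time. Otherwise, let $\nu$ be the largest integer with $c_14^\nu\le N$, where $c_1\ge128$ is a constant.

Each layout below has $O(4^\nu)$ lattice or tile nodes, with a constant independent of $c_1$. Choose $c_1$ so that these are at most $N/4$. Divide the other nodes evenly into $4^\nu$ *leaf groups*, each placed in one cell and linked to its center. A group has $O(1)$ nodes, and at least $\frac12N4^{-\nu}+31$. If $M\le KN/2$, it can therefore hold the files that Lemma 8 assigns to a leaf for $\kappa=K$.

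*Problem 1.* Attach one group to each node of a $2^\nu\times2^\nu$ lattice, and route as in Lemma 9 with $\kappa=K$. The links split into $O(1)$ feasible sets, as in Lemma 10. Since $E\lesssim A$, we get $C\lesssim1+A/\sqrt K$. If $N$ is a power of $4$, use instead the $8\times8$ subsquares of the $\sqrt N\times\sqrt N$ lattice as leaves. Each needs at most $62K$ of its $64K$ slots.

*Widths of the tree of meshes.* For Problem 3, let $\kappa=K$ and $C_0=1+G/\sqrt\kappa+E/\kappa$. For part 2), let $C_0=1+B/\sqrt\kappa+E/\kappa$. In both cases, take
$$\theta_k=\frac12\Big(\frac{a_k}{\sum_ia_i}+\frac{a_k\alpha_k}{\sum_ia_i\alpha_i}\Big),$$
and let $w_j$ be the least power of $2$ with
$$w_j\ge w_*+\max_{0\le i\le j}128^{\,i-j}\,\frac{4^i\Phi_i}{C_0}.\tag{15}$$
As $\Phi_j$ is non-increasing, these widths satisfy the conditions of Lemma 10. Moreover, $w_0=O(1)$.

Consider the matrix with entries $2^j/\sqrt{n_k}$ if $n_k>4^j$, and $0$ otherwise. Its row and column sums are bounded, because $n_{k+1}\ge2n_k$. By Cauchy–Schwarz, for all $x_k\ge0$,
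$$\sum_j4^j\Big(\sum_{k:\,n_k>4^j}2^{-k}x_k\Big)^2\lesssim\sum_k\frac{x_k^2}{\beta_k}\le\sum_k\frac{x_k^2}{\kappa\theta_k}.\tag{16}$$
Bounding the squared maximum in (15) by a sum, and taking $x_k=a_k$,
$$\sum_j4^{-j}w_j^2\lesssim1+\frac1{C_0^2}\sum_i4^i\Phi_i^2\lesssim1+\frac{G^2}{\kappa C_0^2}\lesssim1.\tag{17}$$
There are at most $25\cdot4^{\nu-j}$ tiles of level $j$. The number of tile nodes is thus $O(4^\nu)$, as required.

*Problem 3.* Put one group in each block of level $0$, and let the tile nodes be silent. Place the files by Lemma 8. Replace each vertex of a tree route by an independent uniform node of the corresponding hub, and join these nodes by Lemma 10.

A tree edge above height $j$ carries $O(4^j\Phi_j+E/\kappa)=O(C_0w_j)$, and each tile serves $O(1)$ tree edges. The traffic between a group and its hub is $O(C_0)$. Every link therefore carries $O(C_0)$, and Lemma 10.1 gives $C\lesssim C_0\lesssim1+G/\sqrt K$.

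*Part 2): delivery.* Keep this design, and serve the tile nodes as well. Consider the tiles of a block of level $j$.

For the classes with $n_k>4^j$, assign the requests of these tiles evenly to the $4^j$ leaves below the block. By (17), each leaf still requests each file $m$ at rate $O(p_m)$. Since $\ell_k\ge j$, the corresponding tree routes pass through the block's hub. Divert them there to the requesting nodes. The diverted traffic is $O(w_j^2\Phi_j)=O(4^j\Phi_j)$, so the loads remain $O(C_0)$.

The classes with $n_k\le4^j$ form an initial segment of the library, with $M_j$ files, say. Let $k(j)$ be the least $k$ with $n_k>4^j$, or $L$ if there is none, and let $\gamma_j=\alpha_{k(j)}$. If $M_j>0$, serve these files inside each tile by Lemma 9, with budget
$$\kappa_j=\kappa+\gamma_j^2/C_0^2.$$
This adds $O(\gamma_j/\sqrt{\kappa_j}+E/\kappa_j)=O(C_0)$ to each link.

*Part 2): storage.* The number of replicas in the tiles is at most
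$$25\cdot4^\nu\sum_{j:\,M_j>0}4^{-j}\Big(M_j+30\kappa w_j^2+\frac{30\gamma_j^2w_j^2}{C_0^2}\Big).$$
We show that each of the three terms sums to $O(\kappa)$. For the first,
$$\sum_j4^{-j}M_j\le\sum_k3\cdot4^k\sum_{j:\,4^j\ge n_k}4^{-j}\le4\sum_k\beta_k\lesssim\kappa.$$
The second is covered by (17).

For the third, note that $k(j+1)\le k(j)+2$ and $\alpha_{k+1}\le5^{3/2}\alpha_k$. Hence $\gamma_{j+1}\le125\gamma_j$, and (15) gives
$$\gamma_jw_j\lesssim\gamma_j+\max_{i\le j}\frac{4^i\gamma_i\Phi_i}{C_0}.$$
If $M_j>0$, then $\gamma_j^2\lesssim4^{k(j)}\lesssim M_j$. Also, $\gamma_i\le\alpha_k$ for every $k$ that occurs in $\Phi_i$. Applying (16) with $x_k=a_k\alpha_k$, the third sum is at most a constant times
$$\kappa+\frac1{C_0^4}\sum_i4^i\gamma_i^2\Phi_i^2\lesssim\kappa+\frac{B^4}{\kappa C_0^4}\lesssim\kappa.$$
Together with the leaves, we use $M+O(\kappa N)$ replicas. ∎

## APPENDIX C

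**Proof of Theorem 13:** Let $Q=KN-M=\lceil N/\log^{5/2}N\rceil$.

*Lower bounds.* Every file is stored at least once, so the $Q$ most popular files have at most $2Q$ replicas in total. For this initial segment, $A\asymp\log^{3/2}N$ and $B\asymp\log^{5/4}N$.

Theorem 6, with $2Q/N$ in place of $K$, gives $C\gtrsim\log^{5/2}N$ on every layout. On the grid, the bound quoted in Section II and Hölder's inequality give $1+C\gtrsim A\sqrt{N/Q}\asymp\log^{11/4}N$.

*Upper bound.* Apply the design of Theorem 11.2 to the first $N$ files, with $\kappa=Q/(c_2N)$. Here $L=\lfloor\log_4N\rfloor$, $a_k\asymp1$ and $E\asymp1$. Thus
$$C_0\asymp1/\kappa\asymp\log^{5/2}N,$$
and at most $N+Q$ replicas are used. We check that each node holds $O(1)$ of them, with a constant independent of $K$.

For the leaf groups, this follows from Lemma 8. A tile node holds at most $\lceil M_j/w_j^2+30\kappa_j\rceil$ files, and $\kappa_j\lesssim1$. For large $N$, we have $n_L\ge4^L/(10\kappa)>4^\nu$, so $k=k(j)$ satisfies $n_k>4^j$ for every $j\le\nu$. If $M_j>0$, then also $n_{k-1}\le4^j$, which gives $4^k\lesssim\kappa4^j$. Therefore
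$$w_j\ge\frac{4^j2^{-k}a_k}{C_0}\gtrsim\kappa4^j2^{-k}\gtrsim2^k\ge\sqrt{M_j}.$$
So the design fits in caches of any sufficiently large constant size $K$.

At least $KN-N-Q=M-N$ slots remain free. Store the other $M-N$ files in them, once each, and deliver these files through the top hub. Each has popularity at most $N^{-3/2}$, so every node sends and receives them at rate at most $KN^{-1/2}$.

The added loads are at most those of the traffic in which every node sends and receives at exactly this rate. A block of level $j$ contains $O(4^j)$ nodes, so that traffic is $O(4^jN^{-1/2})$ at level $j$. Since $\Phi_j\ge2^{-L}a_L\gtrsim N^{-1/2}$, this is $O(4^j\Phi_j)=O(C_0w_j)$. By Lemma 10, capacity $O(C_0)$ still suffices. ∎

## REFERENCES

[1] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," arXiv:1201.3095, 2012.

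[2] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[3] S.-W. Jeon, S.-N. Hong, M. Ji, G. Caire, and A. F. Molisch, "Wireless multihop device-to-device caching networks," arXiv:1511.02574, 2015.

[4] A. Liu and V. Lau, "Asymptotic scaling laws of wireless adhoc network with physical layer caching," arXiv:1510.05205, 2015.

[5] A. Liu, V. Lau, and G. Caire, "Cache-induced hierarchical cooperation in wireless device-to-device caching networks," arXiv:1612.07417, 2016.

[6] V. Martina, M. Garetto, and E. Leonardi, "Capacity scaling of large wireless networks with heterogeneous clusters," *Performance Evaluation*, vol. 67, 2010.

[7] N. Korevaar, "Upper bounds for eigenvalues of conformal metrics," *J. Differential Geom.*, vol. 37, 1993.

[8] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, no. 5, 2011.

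[9] J. R. Lee, "Discrete uniformizing metrics on distributional limits of sphere packings," arXiv:1701.07227, 2017.

[10] F. T. Leighton, "New lower bound techniques for VLSI," *Math. Systems Theory*, vol. 17, 1984.

[11] C. E. Leiserson, "Fat-trees: Universal networks for hardware-efficient supercomputing," *IEEE Trans. Comput.*, vol. C-34, no. 10, 1985.

[12] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. ACM STOC*, 1981.

[13] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.
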